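# Second-Order Oracle Inequalities, Minimax Rates and Uniform Inference in High-Dimensional Correlated Random Effects Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider panels in which the unobserved heterogeneity is tied to the covariates by a high-dimensional Mundlak–Chamberlain specification. Suppose that the structural coefficients are $s_1$-sparse and that the Mundlak–Chamberlain coefficients have $\ell_1$-norm at most $R$. With $\lambda$ the usual penalty level, Kock (2016) obtained the rate $\lambda\sqrt{s_1}+\sqrt{\lambda R}$ for the Lasso. We show that the structural coefficients can be estimated at the rate $\lambda\sqrt{s_1}+\lambda R$, so that the cost of the heterogeneity is squared. This rate is minimax optimal in sufficiently high dimension. It requires four moments, no knowledge of $s_1$ or $R$, and no sparsity of the inverse second moment matrix.

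The rate follows from a coordinatewise oracle inequality which covers all blocks of coefficients at once. The estimator attaining it involves an exhaustive search. Polynomial time versions give sup-norm bounds and uniformly valid confidence bands as soon as either the coefficient vector or the relevant row of the inverse second moment matrix is weakly sparse.

*Keywords:* Panel data, correlated random effects, oracle inequality, minimax rate, weak sparsity, heavy tails, uniform inference.

*JEL-codes:* C13, C23, C55.

## 1. Introduction

Consider the model

$$y_{i,t}=x_{i,t}'\beta^*+c_i^*+\epsilon_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{1}$$

The vector $x_{i,t}=(w_i',v_{i,t}')'$ has $p$ entries, of which only the $p_v$ entries of $v_{i,t}$ change over time. In the tradition of Mundlak (1978) and Chamberlain (1982), the heterogeneity depends on $X_i=(x_{i,1},\dots,x_{i,T})'$ through

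$$E(c_i^*\mid X_i)=\alpha^*+\sum_{t=1}^T\phi_t^{*\prime}v_{i,t}.\tag{2}$$

Collect the coefficients of (2) in $\phi^*$ and put $\gamma^*=(\phi^{*\prime},\beta^{*\prime})'$. Let $z_{i,t}=(1,v_{i,1}',\dots,v_{i,T}',x_{i,t}')'$ and $u_{i,t}=c_i^*-E(c_i^*\mid X_i)+\epsilon_{i,t}$. Stacking over time gives

$$y_i=Z_i\gamma^*+u_i,\tag{3}$$

a regression with $q=1+Tp_v+p$ coefficients.

Write $\lambda=\sqrt{\log(q\vee N)/N}$, and suppose that $\|\beta^*\|_0\le s_1$ and $\|\phi^*\|_1\le R$. For subgaussian data with $\lambda s_1$ and $\lambda R$ small, Theorem 1 of Kock (2016) shows that a suitably tuned Lasso satisfies

$$\|\hat\gamma_{\rm Lasso}-\gamma^*\|\lesssim\lambda\sqrt{s_1}+\sqrt{\lambda R}.\tag{4}$$

Both terms are of minimax order for a full coefficient vector (Raskutti et al., 2011). However, the second is as large as $N^{-1/4}$ even for fixed $R$, and it stems from a nuisance parameter. Differencing over time removes $\phi^*$, but it also removes $w_i$, whose coefficients are the main reason for adopting (2). We therefore ask how much of the error in $\phi^*$ must be passed on to $\beta^*$. Our contributions are the following.

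1. We prove a coordinatewise oracle inequality with a second-order remainder. It implies that $\beta^*$ can be estimated at the rate $\lambda\sqrt{s_1}+\lambda R$. Four moments suffice, and $s_1$ may be of order $\lambda^{-2}$ rather than $\lambda^{-1}$.
2. We give a matching lower bound within the model (1)–(2).
3. We obtain sup-norm bounds which allow $\gamma^*$ to be dense, and a sharp bound on the number of selection errors.
4. We construct uniformly valid confidence bands under weak sparsity of only one of the two nuisance vectors involved.

### 1.1. Related literature

High-dimensional panels are also studied by Belloni et al. (2016), Kock and Tang (2019) and Semenova et al. (2023). In the last of these, nuisance errors enter the estimation of a high-dimensional target at second order, provided the first-stage regressions of the target covariates can be estimated well. We make no such assumption.

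The closest predecessor of our main result is the thresholded debiased Lasso of Zhang and Zhang (2014); see also van de Geer et al. (2014) and Javanmard and Montanari (2014). There the bias is bounded one coordinate at a time, so the bound for a block grows with the square root of its size. The same accumulation is present in recent joint procedures such as Lim et al. (2026). For $\beta^*$ this route leads to $\lambda\sqrt{s_1}(1+R)$ at best. We replace the product $\sqrt{s_1}R$ by a sum. To our knowledge this is new even for cross sections.

It is known that inference on one coefficient is governed by the sparser of two nuisance vectors. For Gaussian designs, see Javanmard and Montanari (2018), Bellec and Zhang (2022) and Bradic et al. (2022). For other designs, see Bradic et al. (2019) and Liu et al. (2023). Voltarelli and Oliveira (2026) treat heavy-tailed designs at the cost of a polynomially stronger sparsity condition. Chen et al. (2026) obtain sup-norm recovery of exactly sparse vectors by sample splitting. Our addition to this line of work is one procedure which needs few moments, lets either nuisance vector be dense, and does not model the conditional mean of any covariate.

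Several of our tools are borrowed.

- The recursion in Section 3.1 modifies iterative soft thresholding (Daubechies et al., 2004). Fresh batches for geometrically shrinking corrections come from the golfing scheme of Gross (2011). Recursive gradient updates come from Nguyen et al. (2017), and repeated truncation appears in Lyubarskii and Vershynin (2010).
- Medians of means are surveyed by Lugosi and Mendelson (2019). Robust gradients are used for sparse regression by Merad and Gaïffas (2023) and Zhou et al. (2026).
- The pilot is a square-root Lasso (Belloni et al., 2011), analysed with the results of Oliveira (2013). The aggregation step resembles the polyhedral estimates of Juditsky and Nemirovski (2020).
- The prior in the lower bound is adapted from Ren et al. (2015) and Cai and Guo (2017).

Section 2 fixes the notation. Section 3 contains the oracle inequality and the lower bound. Section 4 treats the sup-norm and variable selection, Section 5 treats inference, and Section 6 concludes. The proofs are in the appendix.

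## 2. Setup and notation

### 2.1. Notation

We write $\|x\|$, $\|x\|_1$ and $\|x\|_\infty$ for the usual norms, $\|x\|_0$ for the number of non-zero entries, and $x_S$ for the restriction of $x$ to $S$. Put

$$\|x\|_{(k)}=\max_{|S|\le k}\|x_S\|.$$

The unit vectors are $e_j$. For a matrix, $\|\cdot\|_{\ell_\infty}$ is the largest absolute row sum and $\phi_{\min}$ is the smallest eigenvalue. Soft thresholding, $\mathrm{soft}_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$, acts entrywise. Let $\ell=\log(q\vee N)$, so that $\lambda=\sqrt{\ell/N}$, and define

$$G_i=Z_i'Z_i/T,\qquad \xi_i=Z_i'u_i/T,\qquad \Gamma=EG_i,\qquad\Theta=\Gamma^{-1}.$$

We take $N$ to be even. The constants $C,C_1,C_2,c_0$ depend only on the number $L$ in assumption A2 below, and $C$ may change from line to line.

### 2.2. Weak sparsity and the parameter space

Let $[x]$ be the vector with entries $|x_j|\wedge\lambda$. Then $\|[x]\|^2=\min_b(\|x-b\|^2+\lambda^2\|b\|_0)$ is the ideal risk of Donoho and Johnstone (1994) at noise level $\lambda$. As in Zhang and Zhang (2014), we measure weak sparsity by the capped $\ell_1$-norm

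$$\Lambda(x)=\|[x]\|_1\le\|x\|_1\wedge\lambda\|x\|_0.$$

Note that $\|[x]\|^2\le\lambda\Lambda(x)$.

Let $K=\lfloor c_0N/\ell\rfloor$, where $c_0\in(0,1)$ is a small constant chosen in the appendix. We assume $K\ge1$. The parameter space is

$$\mathcal G=\{\gamma\in\mathbb R^q:\ \|\gamma-b\|\le L\text{ for some }b\text{ with }\|b\|_0\le K\}.$$

Thus $K$ coefficients are unrestricted, and all the others may be non-zero.

## 3. A second-order oracle inequality

We impose the following conditions.

- **A1.** The pairs $(X_i,u_i)$ are i.i.d. across $i$, and $E(u_i\mid X_i)=0$.
- **A2.** For some $L\ge2$ we have $\phi_{\min}(\Gamma)\ge1/L$. Moreover, $Eu_{i,t}^4\le L^2$ and $E(z_{i,t}'b)^4\le L^2\|b\|^4$ for all $t$ and $b$.

These conditions permit heteroskedasticity and arbitrary serial dependence of the errors. The estimator $\tilde\gamma=(\tilde\phi',\tilde\beta')'$ is constructed in Section 3.1 and uses only the data and $L$.

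**Theorem 1.** *Suppose that A1 and A2 hold and $\gamma^*\in\mathcal G$. With probability at least $1-C/N$ there is a set $\mathcal E$ of at most $\Lambda(\gamma^*)^2$ indices such that*

$$|\tilde\gamma_j-\gamma_j^*|\le|\gamma_j^*|\wedge C\lambda\quad\text{for all }j\notin\mathcal E,\qquad\|(\tilde\gamma-\gamma^*)_{\mathcal E}\|\le C\lambda\Lambda(\gamma^*).\tag{5}$$

*On the same event, for every $S\subseteq\{1,\dots,q\}$,*

$$\|(\tilde\gamma-\gamma^*)_S\|\le C\|[\gamma^*]_S\|+C\lambda\Lambda(\gamma^*).\tag{6}$$

The first term in (6) is what thresholding achieves for the block $S$ in an orthogonal design. Correlation with the other coefficients costs only $\lambda\Lambda(\gamma^*)$, whatever the size of the block. This is the square of the usual Lasso bound for the whole vector.

**Corollary 1.** *Suppose that A1 and A2 hold, $\|\beta^*\|_0\le s_1$, $\|\phi^*\|_1\le R$ and $s_1+R/\lambda\le K$. With probability at least $1-C/N$,*

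$$\|\tilde\beta-\beta^*\|\le C(\lambda\sqrt{s_1}+\lambda R),\qquad\|\tilde\phi-\phi^*\|\le C(\sqrt{\lambda R}+\lambda^2s_1).\tag{7}$$

Adding the two bounds recovers (4) under weaker moment and sparsity conditions. Taken separately, each bound squares the contribution of the other block. In particular, if $R\lesssim\sqrt{s_1}$, then not knowing $\phi^*$ has no effect on the rate for $\beta^*$.

The gain is polynomial in $N$. Take $s_1\asymp\lambda^{-2/3}$ and $R\asymp\lambda^{-1/3}$, which Kock's conditions permit. Both (4) and the debiasing bound $\lambda\sqrt{s_1}(1+R)$ are then of order $(\ell/N)^{1/6}$. The first bound in (7) is of order $(\ell/N)^{1/3}$.

### 3.1. Constructing $\tilde\gamma$

Take disjoint sets $I_1,I_2,I_3$ of $n=\lfloor N/6\rfloor$ individuals from the first half of the sample. Let $I_4$ be the second half.

For $1\le k\le K\wedge q$ and each support of size $k$, choose a $1/2$-net with at most $5^k$ points of the unit vectors on that support. Let $\mathcal N_k$ be the union of these nets. In particular $\mathcal N_1=\{\pm e_j\}$.

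Let $B_k$ be the least odd integer not below $80k\ell$. Given numbers $W_i$, $i\in I$, form $B_k$ disjoint blocks of size $\lfloor|I|/B_k\rfloor$, and let $\mathrm{med}_k(W_i;I)$ be the median of the block averages. For vectors $W_i$, define

$$M_k(W_i;I)\in\arg\min_x\max_{\rho\in\mathcal N_k}|\mathrm{med}_k(\rho'W_i;I)-\rho'x|.$$

Thus $M_1$ is the coordinatewise median of means. All minimizers are chosen measurably.

**Step 1: a pilot.** Let $\hat\Gamma=n^{-1}\sum_{i\in I_1}G_i$ and $m=\lceil64L^2K\rceil$. Let $\gamma^0$ minimize

$$\Big(\frac1{nT}\sum_{i\in I_1}\|y_i-Z_ib\|^2\Big)^{1/2}+\frac1{\sqrt m}\sum_{j=1}^q\hat\Gamma_{jj}^{1/2}|b_j|.$$

**Step 2: a recursion.** Put $\omega=1-1/(2L^2)$, $D=5000L^2$ and $\tau=10^4L^3D\lambda$. These constants are not optimized. Given $k$, let $J$ be the least integer with $\omega^J\le\sqrt k\lambda$. For $r=1,\dots,J$ take disjoint batches $I_{3,r}\subseteq I_3$, with sizes and thresholds

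$$n_r=\lfloor(1-\omega)\omega^{r-1}n\rfloor,\qquad\nu_r=104D\omega^{r-1}\sqrt{\ell/n_r}.$$

From starting values $(b_0,x_0)$ compute, for $r=1,\dots,J$,

$$\begin{aligned}b_r&=\mathrm{soft}_\tau(x_{r-1}),\qquad\Delta_r=b_r-b_{r-1},\\ x_r&=x_{r-1}+\mathrm{soft}_{\nu_r}\big(\Delta_r-M_k(G_i\Delta_r/L;\,I_{3,r})\big).\end{aligned}\tag{8}$$

The output is $b_{J+1}=\mathrm{soft}_\tau(x_J)$. We use the recursion in two ways.

- With $k=1$, $b_0=\gamma^0$ and $x_0=\gamma^0+M_1\big(Z_i'(y_i-Z_i\gamma^0)/(LT);I_2\big)$, the output $\hat\gamma$ estimates $\gamma^*$.
- With any $k$, a unit vector $\rho$, $b_0=0$ and $x_0=\rho/L$, the output $\hat\theta_{k,\rho}$ estimates $\Theta\rho$.

**Step 3: debiasing in each direction.** Define

$$W_i(k,\rho)=\hat\theta_{k,\rho}'Z_i'(y_i-Z_i\hat\gamma)/T,\qquad\hat g_k(\rho)=\rho'\hat\gamma+\mathrm{med}_k(W_i(k,\rho);I_4).$$

**Step 4: aggregation.** Let $\tilde b$ minimize

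$$Q(b)=\max_{k\le K\wedge q}\ \max_{\rho\in\mathcal N_k}\big(|\hat g_k(\rho)-\rho'b|-C_1\sqrt k\lambda\big),$$

and set $\tilde\gamma=\mathrm{soft}_{2C_2\lambda}(\tilde b)$. The constants $C_1,C_2$ are fixed in the proof of Theorem 1.

Two features drive the result. First, (8) thresholds each increment at its own noise level. The increments then contract in Euclidean norm even if no iterate is sparse. Second, every direction receives its own correction. All but $k$ entries of $\Gamma\hat\theta_{k,\rho}-\rho$ turn out to be $O(\lambda)$, whereas a linear combination of $k$ coordinatewise corrections only guarantees $O(\sqrt k\lambda)$.

### 3.2. Optimality

**Theorem 2.** *Fix $T\ge2$ and $\eta\in(0,1/2)$, and let $L$ be large enough in terms of $T$. Suppose that $(q\vee N)^\eta\le p_v<p$, and put $\bar k=p_v^{1/2-\eta}\wedge\lambda^{-2}$. There is $c=c(T,\eta)>0$ such that the following holds for large $N$. Infima are over all estimators, and suprema are over Gaussian models (1)–(2) satisfying A1 and A2.*

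*(i) If $1\le s_1\le p^{1-\eta}$ and $R/\lambda\le\bar k$, then*

$$\inf_{\hat\beta}\ \sup_{\|\beta^*\|_0\le s_1,\ \|\phi^*\|_1\le R}P\big(\|\hat\beta-\beta^*\|\ge c(\lambda\sqrt{s_1}+\lambda R)\big)\ge\tfrac14.$$

*(ii) If $j$ indexes an entry of $w_i$ and $k$ is an integer with $1\le k\le\bar k$, then*

$$\inf_{\hat g}\ \sup_{\|\gamma^*\|_0\vee\|\Theta e_j\|_0\le k+1}P\big(|\hat g-\gamma_j^*|\ge ck\lambda^2\big)\ge\tfrac14.$$

On the common range of Corollary 1 and part (i), the minimax rate for $\beta^*$ is therefore $\lambda(\sqrt{s_1}+R)$, and $\tilde\beta$ attains it adaptively. Part (ii) is the panel version of the bound of Cai and Guo (2017). It serves as a benchmark for the next two sections.

## 4. A sup-norm bound and variable selection

Let $\hat b_j=\hat g_1(e_j)$. This estimator involves only a convex program, medians and thresholding, so it is computable in polynomial time.

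**Theorem 3.** *Suppose that A1 and A2 hold and $\gamma^*\in\mathcal G$. With probability at least $1-C/N$, for all $j$,*

$$|\hat b_j-\gamma_j^*|\le C\lambda\big(1+\min\{\Lambda(\gamma^*),\Lambda(\Theta e_j)\}\big).\tag{9}$$

*In particular, $\|\hat b-\gamma^*\|_\infty\le C\lambda\|\Theta\|_{\ell_\infty}$.*

Theorem 2 of Kock (2016) gives the order $\sqrt\ell\,\lambda\|\Theta\|_{\ell_\infty}$ and requires $\|\gamma^*\|_0=o(\sqrt N/\ell)$. Here $\gamma^*$ need not have a single zero entry. Moreover, (9) is of order $\lambda$ whenever $\Lambda(\gamma^*)$ is bounded, however large $\|\Theta\|_{\ell_\infty}$ may be.

### 4.1. Selection by thresholding

Suppose that $\mu$ bounds the right side of (9) on the coordinates of $\beta^*$. Thresholding $\hat b$ at $\mu$ then recovers the signs of $\beta^*$, provided its non-zero entries exceed $2\mu$ in absolute value. No separation condition on $\phi^*$ is needed.

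Theorem 1 gives a guarantee without any separation condition. Among the coefficients which are zero or exceed $C\lambda$ in absolute value, (5) shows that $\tilde\gamma$ gets at most $\Lambda(\gamma^*)^2$ signs wrong. For an $s$-sparse vector this number is at most $s^2\ell/N$, which is $o(s)$ when $s\ell/N\to0$. Remark 1 in the appendix shows that the order $\Lambda(\gamma^*)^2$ cannot be reduced.

## 5. Uniformly valid confidence bands

For a unit vector $\rho$, let $\bar W$ and $\hat\sigma^2$ be the sample mean and variance of $W_i(1,\rho)$, $i\in I_4$. Put $\hat g=\rho'\hat\gamma+\bar W$. Following Chernozhukov et al. (2018), let $\bar g$ be the average of $\hat g$ and its counterpart with the two halves of the sample exchanged. With $\Gamma_{zu}=E\xi_i\xi_i'$, we add one condition.

- **A3.** We have $\phi_{\min}(\Gamma_{zu})\ge1/L$. For a fixed $\delta\in(0,1]$, $E|u_{i,t}|^{4+2\delta}\le L^3$ and $E|z_{i,t}'b|^{4+2\delta}\le L^3$ for all $t$ and $\|b\|\le1$.

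**Theorem 4.** *Let $\varepsilon_N\to0$. The following statements hold uniformly over models satisfying A1–A3 with $\gamma^*\in\mathcal G$, and over unit vectors $\rho$ such that*

$$\lambda\|\rho\|_1\le\varepsilon_N,\qquad\sqrt\ell\,\min\{\Lambda(\gamma^*),\Lambda(\Theta\rho)\}\le\varepsilon_N.\tag{10}$$

*(i) We have $P(\hat\sigma\le C)\to1$ and, with $\Phi$ the standard normal distribution function,*

$$\sup_x\Big|P\Big(\sqrt{N/2}\,(\hat g-\rho'\gamma^*)/\hat\sigma\le x\Big)-\Phi(x)\Big|\to0.$$

*(ii) If also $\|[\gamma^*]\|+\|[\Theta\rho]\|\le\varepsilon_N$, then*

$$\sqrt N(\bar g-\rho'\gamma^*)=\frac1{\sqrt N}\sum_{i=1}^N\rho'\Theta\xi_i+o_p(1),\qquad\hat\sigma^2=\rho'\Theta\Gamma_{zu}\Theta\rho+o_p(1),$$

*and $\sqrt N(\bar g-\rho'\gamma^*)/\hat\sigma$ is asymptotically standard normal.*

By part (i), the band $\hat g\pm\Phi^{-1}(1-\alpha/2)\hat\sigma\sqrt{2/N}$ has uniform asymptotic coverage $1-\alpha$ and length $O_p(N^{-1/2})$. For $\rho=e_j$, $s=\|\gamma^*\|_0\ge1$ and $s_j=\|\Theta e_j\|_0$, condition (10) holds as soon as

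$$(s\wedge s_j)\,\ell/\sqrt N\to0.$$

Theorem 5 of Kock (2016) needs both $s\log q/\sqrt N\to0$ and $s_j\ell^{5/2}/\sqrt N\to0$, together with a product condition. His rate conditions imply those of part (ii), which delivers the same asymptotic variance. The models in the proof of Theorem 2 also satisfy A3. Within the range of that theorem, root-$N$ estimation is therefore impossible when $(s\wedge s_j)\ell/\sqrt N\to\infty$.

## 6. Conclusion

A weakly sparse Mundlak–Chamberlain specification needs to affect the structural coefficients only at second order. This holds for arbitrarily large blocks of coefficients, and it determines the minimax rate for $\beta^*$.

Some questions remain open. The estimator in Theorem 1 searches over exponentially many directions, and we do not know whether (7) can be attained in polynomial time. All our procedures use the bound $L$ and conservative constants, so practical tuning needs further work. Finally, the lower bound is proved only for $R/\lambda\le p_v^{1/2-\eta}$.

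## 7. Appendix

### 7.1. Auxiliary lemmas

By A2, Jensen's inequality and the Cauchy–Schwarz inequality,

$$E(a'G_ib)^2\le L^2\|a\|^2\|b\|^2,\qquad E(a'\xi_i)^2\le L^2\|a\|^2.\tag{11}$$

Hence the eigenvalues of $\Gamma$ lie in $[1/L,L]$, and $A=I-\Gamma/L$ has operator norm at most $1-L^{-2}$.

Soft thresholding is 1-Lipschitz and moves its argument by at most the threshold. For real $b,x,g$ with $|x|\le\nu$,

$$|\mathrm{soft}_\nu(b+x+g)-b|\le(|b|\wedge2\nu)+|g|.\tag{12}$$

To see this, use the Lipschitz property and symmetry to reduce to $g=0$ and $b\ge0$. In that case $(b-2\nu)_+\le\mathrm{soft}_\nu(b+x)\le b$.

Given $k$, write $x=x^\sharp+x^\flat$, where $x^\sharp$ keeps $k$ entries of largest absolute value. Then

$$\|x^\sharp\|=\|x\|_{(k)},\qquad\|x^\flat\|_\infty\le\|x\|_{(k)}/\sqrt k,\qquad\|x\|_{(k)}\le2\max_{\rho\in\mathcal N_k}|\rho'x|.\tag{13}$$

We now choose $c_0$. Since $K\ge1$, a small $c_0$ forces $N$ to be large. We may thus assume that $n\ge N/7$, $\ell\ge1$, $B_k\le82k\ell$ and $|\mathcal N_k|\le(5q)^k\le e^{3k\ell}$. For $k\le K$ and $r\le J$ we have $\sqrt k\lambda\le\sqrt{c_0}$ and $\omega^{r-1}>\sqrt k\lambda$, so

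$$(1-\omega)\omega^{r-1}n\ge\frac{(1-\omega)k\ell}{7\sqrt{c_0}}.$$

The numbers $\omega$, $D$ and $\tau/\lambda$ depend only on $L$. For small enough $c_0$ we therefore have

$$n_r\ge B_k\vee\frac{(1-\omega)\omega^{r-1}N}{14},\qquad104\sqrt{k\ell/n_r}\le\frac1{2L^2},\qquad\tau\sqrt K\le1.\tag{14}$$

Lemma 2 imposes one more smallness condition on $c_0$. From (14) and $1-\sqrt\omega\ge(1-\omega)/2$ we get

$$\sum_{r=1}^J\nu_r\le208\sqrt{14}\,(1-\omega)^{-3/2}D\lambda\le2400L^3D\lambda.\tag{15}$$

**Lemma 1.** *Let $W_i$, $i\in I$, be i.i.d. with mean $\mu$, and let $|I|\ge B_k$.*

*(a) If the $W_i$ are scalars with variance at most $\sigma^2$, then $|\mathrm{med}_k(W_i;I)-\mu|\le26\sigma\sqrt{k\ell/|I|}$ with probability at least $1-e^{-10k\ell}$.*

*(b) If the $W_i$ are vectors with $\mathrm{Var}(b'W_i)\le\sigma^2\|b\|^2$ for all $b$, then $\|M_k(W_i;I)-\mu\|_{(k)}\le104\sigma\sqrt{k\ell/|I|}$ with probability at least $1-e^{-7k\ell}$.*

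*Proof.* Each block has at least $|I|/(2B_k)$ members. By Chebyshev's inequality, its average misses $\mu$ by more than $2\sigma\sqrt{2B_k/|I|}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks do so with probability at most $e^{-B_k/8}$. This proves (a).

For (b), apply (a) to every $\rho\in\mathcal N_k$ and take a union bound. On the resulting event, the objective defining $M_k$ is at most $26\sigma\sqrt{k\ell/|I|}$ at $\mu$, and hence also at $M_k$. The triangle inequality and (13) give the claim. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, $\|\gamma^0-\gamma^*\|\le17L^2$ with probability at least $1-C/N$.*

*Proof.* We use Theorem 3.1 of Oliveira (2013). It concerns i.i.d. positive semidefinite $d\times d$ matrices $A_1,\dots,A_n$ with mean $\Sigma$, such that $\sqrt{E(b'A_1b)^2}\le\mathsf h\,b'\Sigma b$ for all $b$ and some $\mathsf h>1$. It states that, with probability at least $1-\alpha$, their average $\bar A$ satisfies

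$$b'\bar Ab\ge\Big(1-7\mathsf h\sqrt{(d+2\log(2/\alpha))/n}\Big)b'\Sigma b\quad\text{for all }b.$$

Apply this to the principal submatrices of the $G_i$ of order $(m+1)\wedge q$, with $\mathsf h=L^2$ and $\alpha=e^{-(m+2)\ell}$. For small $c_0$, a union bound shows that, with probability at least $1-e^{-\ell}$, the matrix $H=\hat\Gamma-I/(2L)$ satisfies $b'Hb\ge0$ whenever $\|b\|_0\le m+1$.

We pass to general $b\ne0$ by Oliveira's transfer argument. Put $|b|_w=\sum_j\hat\Gamma_{jj}^{1/2}|b_j|$. Let $U$ equal $|b|_w\,\mathrm{sign}(b_j)\hat\Gamma_{jj}^{-1/2}e_j$ with probability $\hat\Gamma_{jj}^{1/2}|b_j|/|b|_w$. Then $EU=b$ and $U'HU\le|b|_w^2$. The average $\bar U$ of $m+1$ independent copies of $U$ is $(m+1)$-sparse, so

$$0\le(m+1)E\bar U'H\bar U\le m\,b'Hb+|b|_w^2.$$

Writing $\|\cdot\|_n$ for the root mean square over the $nT$ observations in $I_1$, we obtain

$$\|b\|/\sqrt{2L}\le\|Zb\|_n+|b|_w/\sqrt m\quad\text{for all }b.\tag{16}$$

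Choose $b^\circ$ with support $S$, $|S|\le K$, and $\|\gamma^*-b^\circ\|\le L$. By A2, (11) and Chebyshev's inequality, with probability at least $1-3/n$,

$$\sum_{j\in S}\hat\Gamma_{jj}\le2LK,\qquad\|u\|_n^2\le2L,\qquad\|Z(\gamma^*-b^\circ)\|_n^2\le2L^3.$$

Then $\varrho=\|y-Zb^\circ\|_n\le\sqrt{2L}(1+L)$. Let $h=\gamma^0-b^\circ$. The minimizing property of $\gamma^0$ gives

$$\|Zh\|_n\le2\varrho+(|h_S|_w-|h_{S^c}|_w)/\sqrt m.$$

Insert this in (16), and use $|h_S|_w\le\sqrt{2LK}\|h\|$ and $m\ge64L^2K$:

$$\frac{\|h\|}{\sqrt{2L}}\le2\varrho+\frac{2|h_S|_w}{\sqrt m}\le2\varrho+\frac{\|h\|}{2\sqrt{2L}}.$$

Hence $\|h\|\le8L(1+L)\le16L^2$, and the claim follows. ∎

The next lemma is the main step.

**Lemma 3.** *Let A1 and A2 hold, $k\le K\wedge q$ and $b^*\in\mathcal G$. Put $F(b)=b^*+A(b-b^*)$. Suppose that $b_0,x_0$ are non-random and satisfy*

$$\|b_0-b^*\|\le17L^2,\qquad\|x_0-F(b_0)\|_\infty\le D\lambda.$$

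*With probability at least $1-e^{-6k\ell}$, the error $h=b_{J+1}-b^*$ of the recursion (8) satisfies*

$$\|\Gamma h\|_{(k)}\le C\sqrt k\lambda,\qquad\|h\|\le C.$$

*If $k=1$, then on the same event $\|h\|\le C\|[b^*]\|$ and $\|h\|_1\le C\Lambda(b^*)$.*

*Proof.* Put $\zeta_r=M_k(G_i\Delta_r/L;I_{3,r})-\Gamma\Delta_r/L$, so that

$$x_r-x_{r-1}=\mathrm{soft}_{\nu_r}(A\Delta_r-\zeta_r).$$

The vector $\Delta_r$ depends only on earlier batches. Apply Lemma 1(b) conditionally, using (11). Since $J\le N\le e^\ell$, with probability at least $1-e^{-6k\ell}$,

$$\|\zeta_r\|_{(k)}\le104\|\Delta_r\|\sqrt{k\ell/n_r}\quad\text{for all }r\le J.\tag{17}$$

We work on this event. Let $a$ be the vector with entries $|b_j^*|\wedge2\tau$. Because $b^*\in\mathcal G$, (14) gives $\|a\|\le2\tau\sqrt K+L\le2+L$.

*Step 1: the increments contract.* Set $\Delta_{J+1}=b_{J+1}-b_J$. We show by induction that $\|\Delta_r\|\le D\omega^{r-1}$ for $r\le J+1$.

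Since $D\lambda\le\tau$, (12) gives $\|b_1-b^*\|\le\|a\|+\|A(b_0-b^*)\|$. Thus $\|\Delta_1\|\le2+L+34L^2\le D$.

Suppose the claim holds for some $r\le J$. By (14) and (17),

$$\|\zeta_r\|_{(k)}\le\sqrt k\nu_r\quad\text{and}\quad\|\zeta_r\|_{(k)}\le\|\Delta_r\|/(2L^2).$$

In particular $\|\zeta_r^\flat\|_\infty\le\nu_r$. The Lipschitz property and (12) with $b=0$ now yield

$$\|\Delta_{r+1}\|\le\|x_r-x_{r-1}\|\le\|A\Delta_r-\zeta_r^\sharp\|\le\Big(1-\frac1{L^2}+\frac1{2L^2}\Big)\|\Delta_r\|=\omega\|\Delta_r\|.$$

*Step 2: an exact fixed point equation.* Let $e=x_J-F(b_{J+1})$. Telescoping gives

$$e=x_0-F(b_0)+\sum_{r=1}^J(x_r-x_{r-1}-A\Delta_r)-A\Delta_{J+1}.$$

The $r$th summand has $\|\cdot\|_{(k)}$-norm at most $\sqrt k\nu_r+\|\zeta_r\|_{(k)}\le2\sqrt k\nu_r$. Also $\|\Delta_{J+1}\|\le D\omega^J\le D\sqrt k\lambda$. By (15),

$$\|e\|_{(k)}\le\sqrt k\Big(2D\lambda+2\sum_r\nu_r\Big)\le\sqrt k\,\tau/2.$$

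By the definition of $e$,

$$b^*+h=\mathrm{soft}_\tau(b^*+Ah+e).\tag{18}$$

*Step 3: consequences.* Equation (18) implies $\|h-Ah-e\|_\infty\le\tau$. As $h-Ah=\Gamma h/L$, we get $\|\Gamma h\|_{(k)}\le\frac32L\sqrt k\,\tau$.

By (13), we can write $e=e^{(1)}+e^{(2)}$ with $\|e^{(1)}\|_\infty\le\tau/2$ and $\|e^{(2)}\|\le\sqrt k\tau/2\le1$. If $k=1$, we take $e^{(2)}=0$. Put $g=Ah+e^{(2)}$. Split $g_j$ into a part of size at most $\tau/2$ and a remainder of size $(|g_j|-\tau/2)_+$. Then (12) and (18) give

$$|h_j|\le a_j+(|g_j|-\tau/2)_+.\tag{19}$$

Hence $\|h\|\le\|a\|+(1-L^{-2})\|h\|+\|e^{(2)}\|$, that is,

$$\|h\|\le L^2(\|a\|+\|e^{(2)}\|)\le C.$$

For $k=1$ this gives $\|g\|\le\|h\|\le L^2\|a\|\le C\|[b^*]\|$. Finally, sum (19) over $j$ and use $(x-\tau/2)_+\le x^2/(2\tau)$:

$$\|h\|_1\le\|a\|_1+\frac{\|g\|^2}{2\tau}\le C\Lambda(b^*)+\frac{C\|[b^*]\|^2}{\lambda}\le C\Lambda(b^*).\qquad∎$$

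Below, $E_4$ and $\mathrm{Var}_4$ denote expectation and variance conditional on the first half of the sample.

**Lemma 4.** *Under the assumptions of Theorem 1 there are events $\Omega$ and $\Omega_{k,\rho}$, determined by the first half of the sample, with $P(\Omega)\ge1-C/N$ and $P(\Omega_{k,\rho})\ge1-e^{-6k\ell}$. On $\Omega\cap\Omega_{k,\rho}$, for $i\in I_4$, the variable $W_i=W_i(k,\rho)$ satisfies $E_4W_i^2\le C$ and*

$$|\rho'\hat\gamma+E_4W_i-\rho'\gamma^*|\le C\sqrt k\lambda+C\min\{1,\lambda\Lambda(\gamma^*)\}.\tag{20}$$

*If $k=1$, the left side is also at most $C\lambda\min\{\Lambda(\gamma^*),\Lambda(\Theta\rho)\}$.*

*Proof.* Condition on $I_1$ and on the event of Lemma 2. For $i\in I_2$, the vector $Z_i'(y_i-Z_i\gamma^0)/(LT)$ has mean $\Gamma(\gamma^*-\gamma^0)/L$. By (11), Lemma 1(b) applies with $\sigma=18L^2$. Thus, with probability at least $1-e^{-7\ell}$, the starting values for $\hat\gamma$ satisfy

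$$\|x_0-F(\gamma^0)\|_\infty\le104\cdot18\sqrt7\,L^2\lambda\le D\lambda,$$

where $F$ is formed with $b^*=\gamma^*$. Apply Lemma 3 conditionally on $I_1\cup I_2$. This yields an event $\Omega$ on which $h=\hat\gamma-\gamma^*$ obeys the conclusions of that lemma with $k=1$.

Next take $b^*=\Theta\rho$. Then $\|b^*\|\le L$, so $b^*\in\mathcal G$, and $F(0)=\rho/L$. Lemma 3 yields an event $\Omega_{k,\rho}$ on which $f=\hat\theta_{k,\rho}-\Theta\rho$ obeys its conclusions.

Since $W_i=\hat\theta_{k,\rho}'(\xi_i-G_ih)$, (11) gives $E_4W_i^2\le C$. Moreover,

$$\rho'\hat\gamma+E_4W_i-\rho'\gamma^*=\rho'h-(\Theta\rho+f)'\Gamma h=-f'\Gamma h.$$

Clearly $|f'\Gamma h|\le L\|f\|\|h\|\le C$. By (13) we also have

$$|f'\Gamma h|\le\|(\Gamma f)^\sharp\|\,\|h\|+\|(\Gamma f)^\flat\|_\infty\|h\|_1\le C\sqrt k\lambda+C\lambda\Lambda(\gamma^*).$$

This proves (20). For $k=1$, use $|f'\Gamma h|\le\min\{\|\Gamma f\|_\infty\|h\|_1,\ \|f\|_1\|\Gamma h\|_\infty\}$. ∎

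### 7.2. Oracle inequalities and the sup-norm bound

*Proof of Theorem 1.* Write $\Lambda=\Lambda(\gamma^*)$ and $\Xi=\min\{1,\lambda\Lambda\}$. Apply Lemma 1(a) conditionally on the first half of the sample, and combine it with Lemma 4. There is a constant $C_1$ such that

$$|\hat g_k(\rho)-\rho'\gamma^*|\le C_1(\sqrt k\lambda+\Xi)\quad\text{for all }k\le K\wedge q,\ \rho\in\mathcal N_k,\tag{21}$$

outside an event of probability at most

$$P(\Omega^c)+\sum_{k\ge1}e^{3k\ell}(e^{-6k\ell}+e^{-10k\ell})\le C/N.$$

When (21) holds, $Q(\tilde b)\le Q(\gamma^*)\le C_1\Xi$. By the triangle inequality and (13), $x=\tilde b-\gamma^*$ then satisfies

$$\|x\|_{(k)}\le4C_1(\sqrt k\lambda+\Xi)\quad\text{for }k\le K\wedge q.$$

For $K<k\le q$, use $\|x\|_{(k)}\le\sqrt{k/K}\,\|x\|_{(K)}$, together with $\Xi\le1$ and $K\ge c_0/(2\lambda^2)$. With $C_2=4C_1(1+\sqrt{2/c_0})$ we conclude that

$$\|x\|_{(k)}\le C_2\lambda(\sqrt k+\Lambda)\quad\text{for all }k\le q.$$

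Let $\mathcal E=\{j:|x_j|>2C_2\lambda\}$. If $k=|\mathcal E|\ge1$, then

$$2C_2\lambda\sqrt k\le\|x_{\mathcal E}\|\le C_2\lambda(\sqrt k+\Lambda).$$

Therefore $|\mathcal E|\le\Lambda^2$ and $\|x_{\mathcal E}\|\le2C_2\lambda\Lambda$.

For $j\notin\mathcal E$, (12) gives $|\tilde\gamma_j-\gamma_j^*|\le|\gamma_j^*|\wedge4C_2\lambda$. For $j\in\mathcal E$ we have $|\tilde\gamma_j-\gamma_j^*|\le|x_j|+2C_2\lambda\le2|x_j|$. This proves (5). Splitting $S$ into $S\setminus\mathcal E$ and $S\cap\mathcal E$ gives (6). ∎

*Proof of Corollary 1.* At most $R/\lambda$ entries of $\phi^*$ exceed $\lambda$ in absolute value. The remaining entries have squared norm at most $\lambda R\le\lambda^2K\le1$. Hence $\gamma^*\in\mathcal G$. Now apply (6) to the two blocks, using

$$\|[\beta^*]\|\le\lambda\sqrt{s_1},\qquad\|[\phi^*]\|\le\sqrt{\lambda R},\qquad\Lambda(\gamma^*)\le\lambda s_1+R.$$

Since $\lambda^2s_1\le1$ and $\lambda R\le1$, this gives (7). ∎

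*Proof of Theorem 3.* Repeat the derivation of (21) for $k=1$, using the last assertion of Lemma 4. This gives (9). The sup-norm bound follows from $\Lambda(\Theta e_j)\le\|\Theta\|_{\ell_\infty}$ and $\|\Theta\|_{\ell_\infty}\ge1/L$. ∎

### 7.3. Lower bounds

*Proof of Theorem 2.* We begin with (ii).

*Step 1: a family of models.* Put $\kappa^2=\eta\log(p_v)/(4N)$, so that $\eta^2\lambda^2/4\le\kappa^2\le\lambda^2/8$. Let $\pi\in\mathbb R^{p_v}$ either vanish or have $k$ entries equal to $\kappa$ and all others zero. Then $\|\pi\|^2\le1/8$.

Let $w$ denote the chosen entry of $w_i$. Under $P_\pi$, the vector $(d_i,w,v_{i,1}')'$ is centred Gaussian with covariance $I+V_\pi$, where

$$V_\pi=\begin{pmatrix}0&\iota\pi'\\ \pi\iota'&0\end{pmatrix},\qquad\iota=(1,1)'.$$

The operator norm of $V_\pi$ is $\sqrt2\|\pi\|\le1/2$. All other covariates and all $\epsilon_{i,t}$ are independent standard normal variables, independent of this vector. Set $y_{i,t}=d_i+\epsilon_{i,t}$. Gaussian regression gives

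$$d_i=-\frac{\|\pi\|^2}{1-\|\pi\|^2}\,w+\frac{\pi'v_{i,1}}{1-\|\pi\|^2}+a_i,$$

where $a_i$ is centred, independent of $X_i$, and has variance at most one. So (1) and (2) hold, with

$$\gamma_j^*=-\frac{\|\pi\|^2}{1-\|\pi\|^2},\qquad\|\beta^*\|_0\le1,\qquad\|\phi^*\|_0\le k,\qquad\|\phi^*\|_1\le k\lambda.\tag{22}$$

For every $t$ we have $E[z_{i,t}(w-\pi'v_{i,1})]=(1-\|\pi\|^2)e_j$. Hence $\|\Theta e_j\|_0\le k+1$.

Partition $b=(b_0,b_1',\dots,b_T',b_w',b_v')'$ in the same way as $z_{i,t}$. Under $P_0$,

$$b'\Gamma b=\|b\|^2+\frac2T\sum_{t=1}^Tb_t'b_v\ge(1-T^{-1/2})\|b\|^2\ge\frac{\|b\|^2}4,\qquad E(z_{i,t}'b)^2\le2\|b\|^2.$$

Under $P_\pi$ these bounds change by at most a factor two. Also $Eu_{i,t}^2\le2$, and $\Gamma_{zu}-\Gamma/T$ is positive semidefinite. By Gaussianity, A1–A3 hold for large $L$.

*Step 2: the models cannot be distinguished.* Let $\bar P$ be the law of the $N$ complete observations, including the $d_i$, when the support of $\pi$ is a uniformly chosen $k$-subset. For one individual, a Gaussian integral gives

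$$E_0\Big[\frac{dP_\pi}{dP_0}\frac{dP_{\tilde\pi}}{dP_0}\Big]=\det(I-V_\pi V_{\tilde\pi})^{-1/2}=(1-2\pi'\tilde\pi)^{-1}\le e^{4\pi'\tilde\pi}.$$

For independent draws $\pi,\tilde\pi$ we have $\pi'\tilde\pi=\kappa^2O$, where the overlap $O$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $k$ and $k/p_v$ (Hoeffding, 1963, Theorem 4). Therefore

$$1+\chi^2(\bar P,P_0^{\otimes N})\le Ep_v^{\eta O}\le(1+kp_v^{\eta-1})^k\le\exp(p_v^{-\eta})\to1.$$

So the two error probabilities of any test sum to at least $1-o(1)$. By (22), $\gamma_j^*=0$ under $P_0$, while $|\gamma_j^*|\ge\eta^2k\lambda^2/4$ under every other $P_\pi$. Testing by comparing $|\hat g|$ with $\eta^2k\lambda^2/8$ proves (ii).

*Step 3: proof of (i).* If $R\ge\sqrt{s_1}$, then $1\le R\le1/\lambda$. Take $k=\lfloor R/\lambda\rfloor\ge R/(2\lambda)$. By (22) the models above lie in the required class, and Step 2 gives a lower bound of order $\lambda R$.

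If $R<\sqrt{s_1}$, use the covariates of $P_0$ and set $c_i^*=0$. For $s_1\le p/4$, Lemma 4.10 of Massart (2007) provides vectors in $\{0,1\}^p$ with $s_1$ ones each and pairwise Hamming distances above $s_1/2$. The logarithm of their number is at least $s_1\log(p/s_1)/5\ge\eta^2s_1\ell/5$.

Let $\beta^*$ range over these vectors multiplied by $c'\lambda$. The candidates are at least $c'\lambda\sqrt{s_1/2}$ apart, and the pairwise Kullback–Leibler divergences of the samples are at most $Tc'^2s_1\ell$. For small $c'=c'(T,\eta)$, Fano's inequality gives a lower bound of order $\lambda\sqrt{s_1}$. ∎

**Remark 1.** Fix $M\ge1$, put $m'=\lfloor(\eta^2k\lambda/(4M))^2\rfloor\le k$, and suppose that $1\le m'\le p-p_v$. In Step 1, replace $w$ by the sum of $m'$ entries of $w_i$ divided by $\sqrt{m'}$. This is a rotation of $w_i$, so Step 2 is unchanged. The $m'$ coefficients vanish under $P_0$ and are at least $M\lambda$ in absolute value under the other $P_\pi$, while $\Lambda(\gamma^*)\le2k\lambda$. Hence, in one of these models, any selection rule makes at least $m'/2\asymp(k\lambda)^2$ errors with probability at least $1/4$.

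### 7.4. Uniform inference

*Proof of Theorem 4.* Work on $\Omega\cap\Omega_{1,\rho}$, which has probability at least $1-C/N$. Keep the notation $h,f,W_i$ from Lemma 4, and write $\hat\theta=\hat\theta_{1,\rho}$. All bounds below depend only on $L$, $\delta$, $N$ and $\varepsilon_N$, which gives the uniformity.

Since $\|\Gamma\hat\theta-\rho\|_\infty\le C\lambda$, (10) implies

$$1=\rho'\rho\le\rho'\Gamma\hat\theta+C\lambda\|\rho\|_1\le L\|\hat\theta\|+C\varepsilon_N.$$

So $\|\hat\theta\|\ge1/(2L)$ for large $N$. By A1, $\hat\theta'\xi_i$ and $\hat\theta'G_ih$ are conditionally uncorrelated. Therefore

$$\sigma^2:=\mathrm{Var}_4(W_i)\ge\hat\theta'\Gamma_{zu}\hat\theta\ge1/(4L^3).$$

By A3, Jensen's inequality and the Cauchy–Schwarz inequality, $E_4|W_i|^{2+\delta}\le C$. The Berry–Esseen theorem then shows that the conditional law of

$$\frac1{\sigma\sqrt{N/2}}\sum_{i\in I_4}(W_i-E_4W_i)$$

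is within $O(N^{-\delta/2})$ of the standard normal law in Kolmogorov distance. The same moment bound and the weak law of large numbers give $\hat\sigma^2-\sigma^2=o_p(1)$. By Lemma 4 and (10),

$$\sqrt N\,|\rho'\hat\gamma+E_4W_i-\rho'\gamma^*|\le C\varepsilon_N.$$

This proves (i).

Under the additional condition in (ii), Lemma 3 gives $\|h\|+\|f\|\le C\varepsilon_N$. By (11),

$$E_4(W_i-\rho'\Theta\xi_i)^2=E_4(f'\xi_i-\hat\theta'G_ih)^2\le C\varepsilon_N^2.$$

Thus $\sigma^2=\rho'\Theta\Gamma_{zu}\Theta\rho+O(\varepsilon_N)$, and Chebyshev's inequality gives

$$\hat g-\rho'\gamma^*=\frac2N\sum_{i\in I_4}\rho'\Theta\xi_i+o_p(N^{-1/2}).$$

The same expansion holds with the halves exchanged, and averaging gives the expansion of $\bar g$. The summands $\rho'\Theta\xi_i$ have variance at least $L^{-3}$ and bounded moments of order $2+\delta$. Lyapunov's theorem completes the proof. ∎
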